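# Uniform Edge Transformers Reach 3-WL at Logarithmic Precision and Near-Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Müller et al. proved that the Edge Transformer has exactly the expressive power of the 3-dimensional Weisfeiler–Leman test (3-WL). However, their parameters depend on the graph size $n$, their feed-forward networks have no size bound, and their construction uses numbers as small as $n^{-\Theta(n^4)}$. We remove these restrictions together. For every width $d$ above a constant, we give one parameterization that has exactly 3-WL power on graphs of all sizes. It computes with $O(\log(nd))$ bits per number, includes softmax and layer normalization, and is never told $n$. With a readout over all layers, it uses $\tilde O(n+n^2/d)$ layers. We prove that this depth is optimal up to polylogarithmic factors at every width, even among networks of the same precision whose parameters depend on $n$. The main tool is a deterministic algorithm that finds the stable coloring of node pairs with a constant number of stored matrices and $\tilde O(n^2)$ matrix products, and that parallelizes across the width.

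## 1 Introduction

The Weisfeiler–Leman hierarchy is the usual measure of expressive power in graph learning [18, 23]. Müller, Kusuma, Bonet, and Morris [19] placed the Edge Transformer (ET) of Bergen et al. [5] in this hierarchy by showing that it is exactly as expressive as 3-WL. As they point out, the result is non-uniform: the parameters are chosen after the graph size is fixed. Their proof also stores multisets in numbers with $\Theta(n^4\log n)$ bits, obtains the feed-forward networks from universal approximation, and leaves layer normalization out of the simulation.

It therefore remains open whether one ET attains 3-WL power on all graphs at logarithmic precision, and how large it must be. We answer both questions. Our contributions are the following.

1. For every sufficiently large width $d$, we construct a single ET that has exactly 3-WL power on all graphs, at logarithmic precision and depth $\tilde O(n+n^2/d)$.
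2. We prove a lower bound that matches this depth up to polylogarithmic factors.
3. We show that in exact arithmetic, width four and one layer per refinement round suffice for all graphs.
4. We show that each formula of three-variable counting logic is evaluated on all graphs by repeating one fixed layer.

## 2 Related work

The closest result is that of Müller et al. [19]. Earlier, Maron et al. [18] reached 3-WL power for fixed $n$ by computing power sums with matrix products, an idea that we also use. For a related attention mechanism, Yu et al. [24] prove a Weisfeiler–Leman upper bound and note that normalized attention need not detect multiplicities.

Low-dimensional simulations with analytic activations and generic real weights are known for message passing [3, 6] and for pair-based networks [12]. Kojelis and Lutz [14] obtain rational weights for message passing under Schanuel's conjecture. These results assume exact real arithmetic.

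Aamand et al. [1] simulate 1-WL with logarithmically many bits, using size-dependent random networks that succeed with high probability on each graph. Rosenbluth and Grohe [20] give uniform recurrent networks for 1-WL, with messages of polynomial bit length. Loukas [17] proves depth–width lower bounds for message passing. We know of no earlier simulation of 3-WL that is uniform, error-free, and of logarithmic precision.

On the algorithmic side, Skresanov [22] computes the stable pair coloring by randomized matrix products. Our algorithm is deterministic. It uses Hopcroft's smaller-half principle [11], which Immerman and Lander [13] applied to Weisfeiler–Leman. The link between matrix operations and three-variable logic is studied by Geerts [10]. Storing digits in neurons goes back to Siegelmann and Sontag [21], and fixing one random string for all inputs to Adleman [2].

## 3 Edge Transformers

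We consider simple undirected graphs with at least two nodes and with node labels from a fixed finite set. An ET of width $d$ keeps a token $X_{ij}\in\mathbb R^d$ for every ordered pair of nodes. With $Y=\mathsf{LN}(X^{(t-1)})$, layer $t$ computes

$$
X^{(t)}_{ij}=\mathsf{FFN}\Big(X^{(t-1)}_{ij}+\sum_{l}\alpha_{ilj}\,\big(Y_{il}W^{V_1}\odot Y_{lj}W^{V_2}\big)\Big),
\qquad
\alpha_{ilj}=\operatorname*{softmax}_l\frac{Y_{il}W^Q(Y_{lj}W^K)^T}{\sqrt d}.
$$

This is the layer of [19]. The map $\mathsf{LN}$ subtracts the mean of a token's coordinates, divides by $\sqrt{\text{variance}+\varepsilon}$ for a fixed $\varepsilon\in[0,1]$, and applies a coordinatewise gain and bias. A *parameterization* is a tokenization together with an infinite sequence of layers. Its network of depth $L$ consists of the first $L$ layers.

**Tokenization.** The initial color $C_0(i,j)$ records the labels of $i$ and $j$ and whether the two nodes are equal, adjacent, or neither. We number the initial colors $0,\dots,\sigma-1$, where $\sigma$ is a constant. As in [19], $X^{(0)}_{ij}$ is an embedding of $C_0(i,j)$. We use no positional encodings.

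**Precision.** At precision $p$, all numbers are multiples of $2^{-p}$ in $[-2^p,2^p]$. Sums are computed exactly and then clipped to this range. Constants, products, quotients, square roots, and exponentials are rounded by fixed deterministic rules. For results in range, these rules err by at most $2^{-p}$ and are exact whenever the result is representable.

**Readout.** The *trajectory* of a pair $u$ in $G$ is $T^L_G(u)=(X^{(0)}(u),\dots,X^{(L)}(u))$. The graph readout $\bar T^L_G$ is the mean of all trajectories, computed at the same precision. Reading out all layers is standard [23]. Theorem 2 shows that the last layer alone is insufficient unless $dp=\Omega(n^2)$.

## 4 The uniform expressivity of Edge Transformers

We work with the folklore test 2-FWL, which distinguishes the same graphs as 3-WL.

**Folklore Weisfeiler–Leman.** Starting from $C_0$, let

$$
C_{t+1}(i,j)=\Big(C_t(i,j),\ \{\!\!\{(C_t(i,l),C_t(l,j)) : l\in V(G)\}\!\!\}\Big).
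$$

These colors can be compared across graphs. We write $C_\infty(u)=C_\infty(v)$ if $C_t(u)=C_t(v)$ for all $t$. Two graphs are *distinguished* if their multisets of colors differ in some round.

**Theorem 1.** *There is a constant $c$, depending only on the label set, such that for every $d\ge c$ there is a parameterization of width $d$ with the following properties. It has one head, ReLU feed-forward networks of constant depth with $O(d)$ neurons, and dyadic weights of $O(\log d)$ bits. Let $n\ge2$ and $\lambda=\log_2(nd)$, let the precision be $p\ge c\lambda$, and let $G,H$ be any graphs with at most $n$ nodes.*

*(a) If $L\ge(1+\min\{t,n\}+n^2/d)\lambda^c$, then for all $u,v\in V(G)^2$,*
$$X^{(L)}(u)=X^{(L)}(v)\ \Longrightarrow\ C_t(u)=C_t(v).$$

*(b) If $L\ge(n+n^2/d)\lambda^c$, then for all $u\in V(G)^2$ and $v\in V(H)^2$,*
$$T^L_G(u)=T^L_H(v)\iff C_\infty(u)=C_\infty(v).$$
*Moreover, $\bar T^L_G=\bar T^L_H$ if and only if 3-WL does not distinguish $G$ and $H$.*

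*(c) If also $d\ge cn^2$, then (b) holds with $X^{(L)}$ in place of the trajectory.*

All layers of this parameterization are identical except for one vector of $0/1$ biases. Part (a) holds for every choice of these biases, and hence for a single repeated layer. If the biases are drawn once at random, then with probability at least $0.99$ the whole theorem holds for all graphs of all sizes simultaneously.

The depth cannot be improved by more than a polylogarithmic factor.

**Theorem 2.** *Suppose an ET of width $d$, precision $p$, and depth $L$ satisfies one of the two equivalences in Theorem 1(b) for all graphs with at most $n$ nodes. Its parameters may depend on $n$. Then*
$$L=\Omega\Big(n+\frac{n^2}{dp}\Big).$$
*If the last layer alone suffices, then $dp=\Omega(n^2)$.*

Thus, at logarithmic precision, the depth needed for 3-WL power is $\tilde\Theta(n+n^2/d)$, where the tilde hides powers of $\log(nd)$. The bound $(L+1)dp=\Omega(n^2)$ already holds for networks that match only five rounds across graphs. So a narrow network of low precision cannot keep pace with one layer per round. In exact arithmetic it can, as an adaptation of the generic-weight argument of Amir et al. [3] shows.

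**Proposition 3.** *In exact arithmetic, there is a parameterization of width $4$ with real weights and affine feed-forward networks such that $X^{(t)}(u)=X^{(t)}(v)\iff C_t(u)=C_t(v)$ for all $t$ and all pairs $u,v$ in any two graphs.*

We now describe the ideas behind Theorem 1; the proofs are in Appendix B.

First, a fixed ET can execute programs over integer matrices, with $\Theta(d)$ matrices processed in parallel. Attention returns averages distorted by layer normalization. We recover exact counts by comparing these averages with the average of the diagonal indicator.

Second, colors must be renamed to stay short, although no token can compare two arbitrary pairs. We sort each column separately, name an entry by its rank in its column, and record the column's sorted list in a short name for the column.

Third, a direct simulation would rename $n$ power sums in each of about $n$ rounds, which takes $\tilde O(n^3/d)$ layers. We instead form power sums only over pairs whose class has just halved. The $k$-th power sum is then needed only in rows with at least $k$ such pairs, and the total cost drops to $\tilde O(n+n^2/d)$.

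Finally, the resulting names have meaning only inside one graph. To compare graphs, we encode the stable coloring in a polynomial and evaluate it at $O(n^2)$ points supplied by the biases.

## 5 The logic of uniform Edge Transformers

Let $\mathcal C_3$ be first-order logic with counting quantifiers and three variables. Two pairs have the same color $C_\infty$ exactly when they satisfy the same $\mathcal C_3$ formulas [7]. Hence the trajectory in Theorem 1(b) identifies the $\mathcal C_3$-type of a pair. Müller et al. use this logic to interpret systematic generalization. That interpretation calls for weights that remain correct on larger inputs, which our construction provides.

**Corollary 4.** *For every $\mathcal C_3$ formula $\varphi(x,y)$ there are a tokenization and one ET layer such that, on every $n$-node graph, after $\log^{O(1)}(2n)$ repetitions of the layer at precision $O(\log n)$, a fixed coordinate of $X_{ij}$ is positive exactly when $\varphi(i,j)$ holds.*

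## 6 Limitations

Our bounds match only up to polylogarithmic factors, which we have not optimized. The lower bound concerns comparisons across graphs, and we do not know whether the term $n^2/d$ is necessary for Theorem 1(a) alone.

The biases for parts (b) and (c) come from a probabilistic argument. With identical layers, one can instead evaluate the polynomial of Appendix B at all field elements, but this gives (b) only at a larger polynomial depth. Finally, we make no claim that training finds these weights.

## 7 Conclusion

One Edge Transformer of constant width attains 3-WL power on all graphs at logarithmic precision. Additional width reduces the required depth proportionally until the width is about $n$, after which the number of refinement rounds is the bottleneck. Choosing the parameters separately for each graph size saves at most a polylogarithmic factor. An explicit weight-tied construction of the same depth remains open.

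## A Extended preliminaries

When a single graph is under discussion, $V$ is its node set and $n=|V|$. We write $J$ for the all-ones matrix and identify sets of pairs with their $0/1$ matrices. A function $F$ *determines* $F'$ if $F(u)=F(v)$ implies $F'(u)=F'(v)$.

**Known results.** We use the following facts.

- **(K1)** On an $n$-node graph, the partition induced by $C_t$ is stable after $O(n\log n)$ rounds [15]. The improvement to $O(n)$ in [8] is not needed here.
- **(K2)** For all large $n$, there are two graphs with at most $n$ nodes that 2-FWL distinguishes, but only after $\Omega(n)$ rounds [9]; see also [15].
- **(K3)** In a $1-o(1)$ fraction of the graphs on $n$ given nodes, no two nodes have both the same degree and the same multiset of neighbor degrees [4].
- **(K4)** If $q\equiv1\pmod 4$ is prime, $g$ is a quadratic non-residue modulo $q$, and $m$ is a power of two, then $\zeta^m-g$ is irreducible over $\mathbb F_q$ [16, Theorem 3.75].

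**Matrix programs.** Let $B\ge2$ be a power of two. A *matrix program* is a finite flowchart with finitely many registers, independent of $n$ and $B$. A register $Z$ holds one matrix $Z[b]\in\mathbb Z_{\ge0}^{V\times V}$ in each *lane* $b\in\{0,\dots,B-1\}$. Initially, four read-only registers hold $C_0$, $J$, $BJ$, and $bJ$ in lane $b$, and the others are zero. The instructions act in all lanes at once:

1. entrywise addition, truncated subtraction, multiplication, division with remainder, and comparison;
2. matrix multiplication and transposition;
3. $Z[b]\leftarrow Z'[\pi(b)]$, where $\pi$ flips the last bit of $b$ or rotates its bits cyclically;
4. the *coin* instruction $Z[b]\leftarrow\xi_bJ$, with externally supplied bits $\xi_b$;
5. branching on whether a register is zero, allowed only if all its entries in all lanes agree.

A program is *bounded* if its entries never exceed $(nB)^a$ for a constant $a$. A routine is *cheap* if it takes $\log^{O(1)}(nB)$ instructions. In the appendix, $\tilde O$ hides such factors.

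Row, column, and total sums are products with $J$. Exchanging data along any one bit of the lane index is cheap: rotate, flip, and complete the rotation. Now split the lanes into consecutive *groups* of size $w$, a power of two. With $\log_2w$ exchanges, all lanes of a group obtain the group's entrywise sum, minimum, or first nonzero value. These operations are therefore cheap too.

**A finite field.** Put $N=\sigma(n+1)^4$. Let $q$ be the least prime above $n$ with $q\equiv1\pmod4$. By the prime number theorem for arithmetic progressions, $q\le c'n$ for an absolute constant $c'$. Let $g$ be the least non-residue modulo $q$. Fix a power of two $m\ge32$, depending only on $\sigma$, with $q^m\ge4N^3$ for all $n$. By (K4),

$$\mathbb F=\mathbb F_q[\zeta]/(\zeta^m-g)$$

is a field. We code its elements as integers in base $q$. Entrywise arithmetic and matrix products over $\mathbb F$ then take $O(1)$ instructions.

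A program finds $q$ in $\tilde O(1+n^2/B)$ instructions: each group of $\min\{B,2^{\lceil\log_2n\rceil}\}$ lanes tests one candidate in $(n,c'n]$ at a time by trial division. It finds $g$ within the same bound by Euler's criterion, with one candidate per lane.

## B Proofs

We first record the upper bound on expressivity, which is due to [19] in exact arithmetic.

**Lemma 5.** *For every parameterization, in exact arithmetic or at any fixed precision, $C_t(u)=C_t(v)$ implies $X^{(s)}(u)=X^{(s)}(v)$ for all $s\le t$. The two pairs may lie in different graphs.*

*Proof.* Sums do not depend on the order of their terms. Hence $X^{(s)}_{ij}$ is a function of $X^{(s-1)}_{ij}$ and the multiset of the pairs $(X^{(s-1)}_{il},X^{(s-1)}_{lj})$. The claim follows by induction. ∎

Next, we show that one ET layer can execute a matrix program.

**Lemma 6.** *Fix a bounded matrix program. For every sufficiently large $d$ there are a power of two $B=\Theta(d)$, a tokenization, and a layer of width $d$ of the form in Theorem 1, with $B$ free $0/1$ biases, such that the following holds for all $n\ge2$ and $p\ge c\log_2(nB)$.*

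*On every $n$-node graph, successive copies of the layer execute the program. The set-up and each instruction take $\log^{O(1)}(nB)$ layers. After the set-up, token $(i,j)$ stores the control state and the numbers $\eta Z[b]_{ij}$ for all registers $Z$ and lanes $b$, where $\eta>0$ depends only on $n$ and $B$. A coin instruction reads the biases of the layer that executes it. Once the program halts, the tokens stay fixed. All constants depend only on the program and the label set.*

*Proof.* We eliminate transposition by maintaining the transpose of every register. This is possible because $C_0^T$ is an entrywise function of $C_0$ and $(ZZ')^T=Z'^TZ^T$. By expanding entries in binary, we replace each matrix product by $O(\log^2(nB))$ products of $0/1$ matrices.

*Layout.* A token is $(x,-x)$, padded with zeros. The vector $x$ consists of:

- a one-hot control state, the constant $1$, and the one-hot code of $C_0(i,j)$;
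- bits $P_b,\,1-P_b,\,Q_b,\,1-Q_b$ for each lane;
- one *data* coordinate per register and lane;
- a constant number of *scratch* coordinates per lane;
- $B+2$ *ports*, which every feed-forward network resets to zero.

The layout needs at most $c_1B$ coordinates for a constant $c_1$. Let $B$ be the largest power of two with $c_1B\le d$. Data, scratch, ports, and the bits $P_b,Q_b$ start at zero.

We use gain one and bias zero in $\mathsf{LN}$. Tokens have mean zero, so $\mathsf{LN}$ multiplies $X_{ij}$ by

$$\tau_{ij}=(2\|x_{ij}\|^2/d+\varepsilon)^{-1/2}.$$

Since $\|x_{ij}\|^2\ge2B$, we have $\tau_{ij}^2\le c_1$. Given this bound, all coordinates in the routines below stay bounded by a constant. Hence $\tau_{ij}$ is also bounded below by a positive constant.

*Control.* Each control state has a ReLU map of constant depth with $O(B)$ neurons that updates $x$. The next state may depend on one $0/1$ coordinate on which all tokens agree. For a bit $e$ and $|y|\le M$,

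$$ey=\operatorname{ReLU}(y-M(1-e))-\operatorname{ReLU}(-y-M(1-e)).\tag{1}$$

The feed-forward network evaluates the maps of all states and selects the active one by (1). There are constantly many states, so it has $O(B)$ neurons. Decisions that differ between tokens are also made by (1), and so all tokens remain in the same state.

We use two basic routines. To loop $k$ times, start a counter at $h=2^{-k}$ and double it until the bit $\operatorname{ReLU}(2h-1)$ equals $1$. To find the sign of $w$, given that $w=0$ or $|w|\ge2^{-k}$, apply $w\mapsto\max\{-1,\min\{1,2w\}\}$ exactly $k$ times.

*Attention.* Set $W^Q=W^K=0$, so that attention is uniform. Choose the value projections so that, apart from the factor $\tau_{il}\tau_{lj}$, the fused value is $(P_b)_{il}(Q_b)_{lj}$ at port $b$. At the last two ports it is $[i=l]$ and $1$; note that $[i=l]$ is linear in the one-hot code of $C_0(i,l)$. All other coordinates receive exactly zero.

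Call a layer *$\theta$-quiet* if, at its input, all tokens have the same scratch coordinates and all data coordinates are at most $\theta$. The one-hot codes and complementary bits contribute equally to every $\|x_{ij}\|^2$. Hence $\tau_{il}\tau_{lj}=\nu+O(\theta^2)$, where $\nu$ is common to all triples and lies between two positive constants. The ports of token $(i,j)$ therefore receive

$$
o_b=\frac\nu n(P_bQ_b)_{ij}+O(\Delta),\qquad y=\frac\nu n+O(\Delta),\qquad z=\nu+O(\Delta),
\tag{2}
$$

where $\Delta=\theta^2+n2^{-p}$. The term $n2^{-p}$ covers rounding. Indeed, the variance is bounded away from zero, so each normalized coordinate, and each of the $n$ weighted summands, has error $O(2^{-p})$.

*Set-up.* The first layer is $0$-quiet, and we save its $y$ and $z$ in scratch. For $t=0,1,\dots$ we form

$$w_t=(2^{t+1}+1)y-2z=\frac\nu n\,(2^{t+1}+1-2n)+O(n^22^{-p}),$$

where the estimate holds while $2^t<2n$. If $2^t\ge n$, the main term is at least $\nu/n\ge\nu2^{-t}$. If $n\ge2^t+1$, it is at most $-\nu/(2^t+1)$. For $c$ large, $w_t$ therefore has the sign of its main term, and $|w_t|\ge2^{-t-c_0}$ for a constant $c_0$.

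We maintain $2^{t+1}y$ by doubling and $2^{-t}$ by halving. We compute the sign of $w_t$ with $t+c_0$ doublings and stop at the first positive sign. All tokens stop at $k=\lceil\log_2n\rceil$, and they keep $2^{-k}$ in scratch from then on.

Let $\gamma$ be a large integer constant. The first layer also writes the initial registers, scaled by $B^{-\gamma}$, into the data coordinates. Each increment of $t$ multiplies these coordinates by $2^{-\gamma}$. The final scale is $\eta=(2^kB)^{-\gamma}$, and from then on all data are at most $\theta=(nB)^a\eta$.

Since $nB\ge4$, we can choose first $\gamma$ and then $c$ so that, for all $n$ and $B$:

- $\theta<1$ and $\eta\le\nu/(2n)$;
- $n^2\Delta$ is below any prescribed positive constant;
- $\eta$ and all counters are representable, and no overflow occurs.

*Entrywise instructions.* Addition, truncated subtraction, lane permutations, and coins take one layer each. Data are multiples of $\eta$, so a comparison takes $\Lambda=\log_2(1/\eta)=O(\log(nB))$ doublings. This also implements branching, and (1) converts a bit back to $0$ or $\eta$.

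We obtain the binary digits of a stored number by comparing it with $\frac12,\frac14,\dots,\eta$ in turn and subtracting whenever possible. Schoolbook multiplication and long division need only these digits, doubling, addition, subtraction, comparison, and (1). They take $O(\Lambda^2)$ layers. Intermediate values are kept in scratch, and the target register is overwritten in one layer.

*Products of $0/1$ matrices.* Write the factors into $P_b$ and $Q_b$, and clear all scratch except $2^{-k}$. The next layer is $\theta$-quiet, and we save $y$ and $r_b=2o_b+y$. For $t=k,\dots,0$, compute the sign of $r_b-2^{t+1}y$. If it is positive, replace $r_b$ by this difference and record the digit $1$. Otherwise record $0$.

By (2), each tested number is $\nu/n$ times an odd integer, up to an error $O(n\Delta)\le\nu/(2n)$. It thus has the sign of that integer and absolute value at least $\eta$. So $\Lambda$ doublings find its sign, and the recorded digits are the binary digits of $(P_bQ_b)_{ij}$.

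Finally, the active maps incur no rounding. They use integer weights, except when scaling the exact constants above or halving a number that was previously doubled. Inactive maps contribute exactly zero by (1). ∎

The next lemma replaces a long list of matrices by short names. Throughout, a program keeps *node names* $f:V\to\{0,\dots,n-1\}$, stored in every lane as the matrix with entries $f(j)$. Initially $f=0$.

**Lemma 7.** *Let $U\subseteq V$ be a nonempty set of rows, given by its indicator. Let $Z_1,\dots,Z_K$ be matrices, with $K$ and all entries bounded by $(nB)^{O(1)}$. Suppose a cheap routine produces $Z_k$ in each lane that holds the index $k$. Then a routine $\mathrm{Pack}(U;Z_1,\dots,Z_K)$ with $\tilde O(1+K|U|/B)$ instructions updates $f$ and returns a matrix $A\in\{0,\dots,n-1\}^{V\times V}$, equal in all lanes, such that:*

1. *the new $f$ determines the old $f$;*
2. *on $U\times V$, the pair $(f(j),A_{ij})$ determines $((Z_1)_{ij},\dots,(Z_K)_{ij})$;*
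3. *if $U=V$, the routine also gives each pair the size of its class under $(i,j)\mapsto(f(j),A_{ij})$, and this size is a product of two integers in $[1,n]$.*

*Proof.* Let $w=\min\{B,2^{\lceil\log_2|U|\rceil}\}$ and split the lanes into groups of size $w$. We first describe a *compression*, in which each group handles one matrix $Z$.

Let $z_0(j)\le\dots\le z_{|U|-1}(j)$ be the entries of column $j$ of $Z$ in the rows $U$. Then $z_r(j)$ is the largest integer $z$ with

$$|\{i\in U:Z_{ij}<z\}|\le r.$$

A lane finds $z_r(j)$ for all columns at once by binary search, using column sums. The group covers all $r$ in $\lceil|U|/w\rceil$ cheap passes. Lanes with $r\ge|U|$ hold zero and are excluded from counts. By summing over lanes and passes, the group obtains

$$A_{ij}=|\{r:z_r(j)<Z_{ij}\}|,\qquad \mu_{ij}=|\{r:z_r(j)=Z_{ij}\}|\qquad(i\in U).$$

We set $A_{ij}=0$ for $i\notin U$.

After each pass, give node $j$ the key consisting of $f(j)$ followed by the $B$ values that the lanes have just found for column $j$. Replace $f(j)$ by the number of nodes with a lexicographically smaller key. This is cheap. After a transposition, entry $(j',j)$ has access to both keys and finds the first position in which they differ. A column sum then gives the count.

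The new name determines the key. At the end of the compression, $f(j)$ therefore determines its previous value and the sorted list of column $j$ in every group. Since $Z_{ij}=z_{A_{ij}}(j)$, the pair $(f(j),A_{ij})$ determines $Z_{ij}$ on $U\times V$. Later updates of $f$ preserve this property.

Now process the $K$ matrices in batches of $B/w$, padding with zero matrices. Compress a batch, one matrix per group, and merge the results along a binary tree. At each level, partner groups exchange their results $A'$ and $A''$, ordered by group number, and both compress $nA'+A''$. After $\log_2(B/w)$ levels all groups hold the same matrix. Merge it in the same way with the result of the earlier batches. This proves 1 and 2. The number of instructions is

$$\tilde O\big(\lceil Kw/B\rceil\,\lceil|U|/w\rceil\big)=\tilde O(1+K|U|/B).$$

For 3, consider the last compression. Columns with equal $f$ have the same sorted list, so each value of $A$ occurs equally often in them. The class of $(i,j)$ thus has size $\mu_{ij}\cdot|\{j':f(j')=f(j)\}|$, which is cheap to compute. ∎

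We can now give the refinement algorithm.

**Proposition 8.** *A bounded matrix program without coins computes, in $\tilde O(n+n^2/B)$ instructions, a coloring $\chi(i,j)=(f(j),A_{ij})$ with the same classes as $C_\infty$, together with the class sizes of Lemma 7(3). For every $t$, a fixed register determines $C_t$ at all times after $\tilde O(1+\min\{t,n\}+n^2/B)$ instructions.*

*Proof.* The program constructs $\mathbb F$ and calls $\mathrm{Pack}(V;C_0)$. Let $\chi_0(i,j)=(f(j),A_{ij})$ be the result. Given $\chi_t$, let $s_t(u)$ be the size of the $\chi_t$-class of $u$, and put

$$\psi_t(i,j)=(\chi_t(i,j),\chi_t(j,i)).$$

The fixed register holds a code of the latest $\psi_t$. Define $D_0=V^2$ and, for $t\ge1$,

$$E_t=\{u:2s_t(u)\le s_{t-1}(u)\},\qquad D_t=E_t\cup E_t^T.$$

*Round $t$.* If $D_t$ is empty, the program stops and returns $\chi_t$. Otherwise, write $\psi_t(i,j)=(a_1,\dots,a_4)$, where each $a_r<n$, and define elements of $\mathbb F$ by

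$$x_{ij}=1+\sum_{r=1}^4a_r\zeta^r,\qquad y_{ij}=1+\sum_{r=1}^4a_r\zeta^{5r}.$$

The product $x_{il}y_{lj}$ has degree at most $24<m$. Its coefficients at $\zeta^r$ and $\zeta^{5r}$, for $r=1,\dots,4$, recover $\psi_t(i,l)$ and $\psi_t(l,j)$. Let

$$\delta(i)=|\{l:(i,l)\in D_t\}|,\qquad (Z_k)_{ij}=\sum_{l:\,(i,l)\in D_t}x_{il}^k\,y_{lj}^k.$$

A lane computes $Z_k$ cheaply, by entrywise repeated squaring and one matrix product over $\mathbb F$.

The program sets $A\leftarrow\mathrm{Pack}(V;\psi_t,\delta)$. Then, for each $h\ge0$ such that $U_h=\{i:\delta(i)\ge2^h\}$ is nonempty, it sets

$$A'\leftarrow\mathrm{Pack}\big(U_h;\ (Z_k)_{2^h\le k<2^{h+1}}\big),\qquad A\leftarrow\mathrm{Pack}(V;A,A').$$

The final $f$ and $A$ define $\chi_{t+1}$.

*Correctness.* By Lemma 7, $\chi_{t+1}(i,j)$ determines $\psi_t(i,j)$, the number $\delta(i)$, and $(Z_k)_{ij}$ for all $1\le k\le\delta(i)$. The characteristic of $\mathbb F$ exceeds $n$. By Newton's identities, the first $\delta(i)$ power sums therefore determine a multiset of $\delta(i)$ field elements. Hence $\chi_{t+1}(i,j)$ determines

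$$\{\!\!\{(\psi_t(i,l),\psi_t(l,j)):(i,l)\in D_t\}\!\!\}.\tag{3}$$

Let $\mathcal W_t$ be the real span of the $\psi_t$-classes. It is closed under transposition, and $\mathcal W_t\subseteq\mathcal W_{t+1}$. The set $D_t$ is symmetric and is a union of $\psi_t$-classes. Let $\mathcal D_t$ be the span of these classes. From (3) we get $\mathcal D_t\mathcal W_t\subseteq\mathcal W_{t+1}$, and transposing gives $\mathcal W_t\mathcal D_t\subseteq\mathcal W_{t+1}$.

For $t\ge1$, suppose $u,v\notin D_t$ and $\psi_{t-1}(u)=\psi_{t-1}(v)$. The $\chi_t$-classes of $u$ and $v$ each fill more than half of the same $\chi_{t-1}$-class, so they coincide. The same holds for the transposed pairs, and thus $\psi_t(u)=\psi_t(v)$. Every $\psi_t$-class outside $D_t$ therefore has the form $R\setminus D_t$ for a $\psi_{t-1}$-class $R$. This gives

$$\mathcal W_t=\mathcal W_{t-1}+\mathcal D_t.\tag{4}$$

We claim that $\mathcal W_t\mathcal W_t\subseteq\mathcal W_{t+1}$. For $t=0$ this follows from $\mathcal D_0=\mathcal W_0$. For $t\ge1$, equation (4) and induction give

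$$\mathcal W_t\mathcal W_t\subseteq\mathcal W_{t-1}\mathcal W_{t-1}+\mathcal D_t\mathcal W_t+\mathcal W_t\mathcal D_t\subseteq\mathcal W_{t+1}.$$

So $\psi_{t+1}$ determines the multiset (3) with $l$ ranging over all of $V$. By induction, $\psi_t$ determines $C_t$.

If $D_t$ is empty, then $\mathcal W_t=\mathcal W_{t-1}$ by (4), and this space is closed under products. Then $\psi_{t-1}$ determines every $C_r$, and so does $\chi_t$.

Conversely, the matrices that are constant on the classes of $C_\infty$ include the initial registers. They are closed under entrywise operations, transposition, and products. Thus $C_\infty$ determines every register, and the returned coloring has exactly the classes of $C_\infty$.

*Cost.* By (K1), $\psi_{t_0}$ has the classes of $C_\infty$ for some $t_0=O(n\log n)$, unless the program has already stopped. The same then holds for $\chi_{t_0+1}$ and $\chi_{t_0+2}$. So the program stops by round $t_0+2$.

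Since $2^h|U_h|\le|D_t|$, round $t$ takes $\tilde O(1+(n+|D_t|)/B)$ instructions. The class size of a pair can halve at most $2\log_2n$ times, which gives

$$\sum_t|D_t|\le n^2(1+4\log_2n).$$

Summing over the first $\min\{t,t_0+2\}$ rounds proves both bounds. ∎

It remains to make the colors comparable across graphs. After running Proposition 8, encode $\chi(i,j)$, the size of its class, and $C_0(i,j)$ as one *name* $\Gamma_{ij}\in\{0,\dots,N-1\}$, using a code that depends only on $n$. Define

$$\Phi_G(x)=\sum_{i,j,l\in V}x^{\Gamma_{ij}+N\Gamma_{il}+N^2\Gamma_{lj}}\ \in\ \mathbb F_q[x].$$

Its degree is less than $N^3$.

**Lemma 9.** *Let $G$ and $H$ have the same order, and suppose $\Phi_G=\Phi_H$. Then pairs with equal names have equal colors $C_\infty$, and 2-FWL does not distinguish $G$ and $H$.*

*Proof.* The names induce the stable partition. For a pair $(i,j)$ named $a$, the number $p^a_{be}$ of nodes $l$ with $\Gamma_{il}=b$ and $\Gamma_{lj}=e$ therefore depends only on $a,b,e$. The coefficient of $x^{a+Nb+N^2e}$ is $s_ap^a_{be}\bmod q$, where $s_a$ is the class size.

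The size $s_a$ can be read from the name $a$. It is invertible modulo $q$ by Lemma 7(3). Also $0\le p^a_{be}\le n<q$, and every name $a$ that occurs has some $p^a_{be}>0$. So the polynomial determines which names occur and all the numbers $p^a_{be}$.

Names determine $C_0$. By induction on $t$, the color $C_t$ is the same function of the name in both graphs. Each occurring name $a$ appears $s_a$ times in both, so the multisets of colors agree. ∎

*Proof of Theorem 1.* Let $a_0$ be an integer constant such that there are at most $2^{a_0n^2}$ labeled graphs on $n$ given nodes. Put $S=(2a_0+1)n^2+7$.

Our program stores $n$ in a register, runs Proposition 8, computes $\Gamma$, and then executes $\lceil S/B\rceil$ batches. In a batch, each lane reads $\lceil\log_2(2N^3)\rceil$ coins as an integer below $4N^3\le q^m$. This integer codes a point $\beta\in\mathbb F$. The lane stores $\beta$ and

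$$\Phi_G(\beta)=\sum_{i,j}\beta^{\Gamma_{ij}}\sum_l\beta^{N\Gamma_{il}}\beta^{N^2\Gamma_{lj}}$$

as constant matrices. A batch is cheap, and its control flow does not depend on the coins. The whole program is bounded and takes $\tilde O(n+n^2/B)$ instructions. We turn it into an ET by Lemma 6. Part (a) then follows from Proposition 8 for every choice of biases.

*Choice of biases.* Draw all free biases independently and uniformly. Call an ordered pair $(G,H)$ of graphs of the same order *bad* if $\Phi_G\ne\Phi_H$ but the two polynomials agree at every point drawn in the run on $G$.

The run on $G$ reads its coins at distinct layers that depend only on $G$. Its points are therefore independent, and each is uniform on a set of at least $2N^3$ field elements. A nonzero polynomial of degree below $N^3$ vanishes at such a point with probability at most $1/2$. The probability that a bad pair of any order exists is thus at most

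$$\sum_{n\ge2}2^{2a_0n^2}\,2^{-(2a_0+1)n^2-7}<0.01.$$

Fix biases for which no pair is bad. This choice does not depend on $n$.

*Part (b).* For $c$ large, both runs have halted by layer $L$. Suppose $T^L_G(u)=T^L_H(v)$ or $\bar T^L_G=\bar T^L_H$. Within each graph, the control state and all constant matrices have the same value at every token. In either case, they therefore agree between the two runs at every layer.

In particular, $\eta$ and $n\eta$ agree, so the graphs have the same order. The two runs also finish their batches at the same layers, with the same points and the same values. Since $(G,H)$ is not bad, $\Phi_G=\Phi_H$. By Lemma 9, the graphs are not distinguished. If the trajectories of $u$ and $v$ agree, then so do their names, and Lemma 9 gives $C_\infty(u)=C_\infty(v)$. Both converse implications follow from Lemma 5.

*Part (c).* If $d\ge cn^2$ with $c$ large, then $B\ge S$ and there is only one batch. The order, the names, the points, and the values are all still stored when the program halts. The argument for (b) then uses only layer $L$. ∎

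We turn to the lower bound.

*Proof of Theorem 2.* Take $G$ and $H$ from (K2), and suppose $L$ is smaller than the first round that distinguishes them. By Lemma 5, they have the same multiset of trajectories. Their graph readouts then agree, and so do the trajectories of some $u\in V(G)^2$ and $v\in V(H)^2$.

However, $C_{t+2}(i,j)$ determines the multiset of all colors $C_{t+1}(l,j)$, and hence the multiset of all colors $C_t(l,l')$ of the graph. So $C_\infty(u)\ne C_\infty(v)$, and both equivalences fail. This proves $L=\Omega(n)$.

Next, consider the graphs in (K3), with all nodes given the same label. The color $C_2(i,i)$ determines the degree of $i$ and its multiset of neighbor degrees, so these colors are pairwise distinct. The color $C_3(i,j)$ determines $C_2(i,i)$, $C_2(j,j)$, and whether $i$ and $j$ are adjacent. The set of colors $C_3$ therefore determines the graph up to isomorphism. By the previous paragraph, so does $C_5(u)$ for any single pair $u$.

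There are at least $(1-o(1))2^{\binom n2}/n!$ isomorphism types of such graphs, and they require pairwise different trajectories or graph readouts. A number at precision $p$ takes at most $2^{2p+2}$ values. Hence

$$(L+1)\,d\,(2p+2)\ \ge\ \binom n2-O(n\log n).$$

Together with $L=\Omega(n)$, this gives the first claim. If only the last layer is read, the factor $L+1$ disappears, which gives the second. ∎

*Proof of Proposition 3.* Tokens have the form $(x,-x,1,-1)$. Choose the gain and bias of $\mathsf{LN}$ so that its third output is $1$ and its first output is the strictly increasing function

$$g(x)=\frac{x}{\sqrt{(x^2+1)/2+\varepsilon}}.$$

Initially let $x_{ij}=C_0(i,j)$. Assume that $x_{ij}$ is an injective function of $C_{t-1}(i,j)$ over all graphs. It takes countably many values. For all but countably many $a$, the number $v_l=g(x_{il})+a\,g(x_{lj})$ therefore determines $(x_{il},x_{lj})$. Fix such an $a$.

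The query $(2\theta g(x_{il}),2\theta a,0,0)$ and the key $(1,g(x_{lj}),0,0)$ give the score $\theta v_l$. Use the fused value $(b\,g(x_{il}),0,ab,0)\odot(1,0,g(x_{lj}),0)$. By adding coordinates one and three and subtracting $1$, an affine map produces the token $(x',-x',1,-1)$ with

$$x'_{ij}=x_{ij}+b\,F_{ij}(\theta),\qquad F_{ij}(\theta)=\frac{\mathrm d}{\mathrm d\theta}\log\Big(\frac1n\sum_le^{\theta v_l}\Big).$$

The logarithm vanishes at $\theta=0$, and distinct exponentials are linearly independent. So the function $F_{ij}$ determines the relative frequency of each pair of colors. Only the term $l=i$ has a diagonal first color, and its frequency $1/n$ reveals $n$. Thus $F_{ij}$ determines the multiset in the definition of $C_t(i,j)$.

There are countably many functions $F_{ij}$ over all graphs. They are analytic, so two distinct ones agree at only countably many points. Choose $\theta$ outside all these points. Then choose $b$ outside a countable set so that $x'_{ij}$ determines $(x_{ij},F_{ij}(\theta))$. Now $x'_{ij}$ determines $C_t(i,j)$, and Lemma 5 gives the converse. ∎

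*Proof of Corollary 4.* We compute the truth matrix of every subformula with at most two free variables, by induction. Atomic formulas and Boolean connectives need only entrywise operations and transposition.

Consider $\exists^{\ge r}z\,\psi(x,y,z)$. The formula $\psi$ is a Boolean combination of atomic and quantified formulas, each with at most two free variables. Write it as a disjunction of mutually exclusive terms $\psi_1(x,y)\wedge\psi_2(x,z)\wedge\psi_3(z,y)$. If $M_1,M_2,M_3$ are the truth matrices of a term, that term has $M_1\odot(M_2M_3)$ witnesses. We add these counts and compare the sum with $r$.

This is a bounded program with a constant number of instructions and no coins. Lemma 6, applied with constant width and all free biases zero, gives the required layer. ∎
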